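# Dynamic discrete choice models with fully random slopes: identification from short panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunting (2022) identifies continuous permanent heterogeneity in a stationary dynamic discrete choice (DDC) model from four periods, when each action has one random slope and all other slopes are common to all agents. This paper lets every slope be random. Under logit shocks, an analytic state transition and a sign restriction, two periods identify the joint distribution of the slopes if choice is binary or if one slope vector multiplies action-specific covariates. If each of $J$ inside actions has its own slope vector, $J+1$ periods suffice, and $J$ periods in general do not. The distribution needs no density and may depend arbitrarily on the initial state. In Bunting's specification two periods suffice for every $J$, even with random intercepts and discount factors. A longer panel, six periods for binary choice, allows an unknown type-dependent transition. Analyticity cannot be weakened to infinite differentiability at any panel length.

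**Keywords:** Random coefficients, dynamic logit, injectivity, Laplace transform, short panels.

**JEL Classification Codes:** C14, C23, C61

## 1 Introduction

Agents who face the same dynamic decision problem often differ permanently in their tastes. Empirical DDC models usually represent these differences by a few latent types (Keane and Wolpin, 1997; Chen, Kasahara and Shimotsu, 2026). In static demand analysis, by contrast, every slope in the payoff is routinely given a continuous distribution. This paper asks whether a short panel identifies such a distribution when agents are forward-looking.

The obstacle is injectivity. Let $P(a,x,b)$ be the probability that an agent of type $b$ chooses action $a$ in state $x$. Identification arguments for mixtures require that no non-zero signed measure integrate all the functions $b\mapsto P(a,x,b)$ to zero. These functions contain the solution of a Bellman equation, and the requirement is usually assumed rather than proved.

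Bunting (2022) proves it for an infinite-horizon logit model with an analytic state transition, and deduces identification from four periods. His model has four substantial restrictions. Each action has only one random slope. The other slopes are common to all agents and satisfy a rank condition. The discount factor is common and known. The transition does not depend on the type.

The main contribution of this paper is to prove injectivity and identification when **all slopes are random**. The panel length depends on the number $m$ of actions whose slopes determine the type. Here $m=1$ for binary choice and for the usual specification with action-specific covariates, and $m$ never exceeds the number $J$ of inside actions.

| Random slopes | Other unknowns | Periods | Result |
|---|---|---|---|
| One per action | Common slopes | 4 | Bunting (2022, Theorem 2) |
| One per action | Common slopes | 2 | Theorem 2(b) |
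| One per action | Common slopes; random intercepts and discount factors | 2 | Theorem 3 |
| All | None | $m+1$ | Theorem 2(a) |
| All | Intercepts, discount factor | $3m+1$ | Theorem 4(a) |
| All | Intercepts, discount factor, type-dependent transition | $3m+3$ | Theorem 4(b) |

Each result identifies the distribution of the slopes given the initial state. Unknown intercepts and discount factors are treated as nuisance parameters. The last three rows use a sign restriction that is implied by Bunting's rank condition. Corollary 1 removes it from Theorem 2(a) at the cost of further periods. Proposition 1 shows that the panel length in Theorem 2 cannot in general be reduced, and that analyticity cannot be replaced by smoothness.

Fully random slopes need a new argument. Bunting continues the choice probabilities analytically in the state and sends the state to infinity, where they become step functions. The limit is the same for types $b$ and $2b$, so common slopes are needed to fix the scale. I use instead the exponentially small probability of an unattractive action. Its average over types is a Laplace transform whose kernel is perturbed by the continuation value. The central step, Lemma 2.1, shows that such perturbations never destroy uniqueness.

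Section 2 presents the model and the main theorems, and Section 3 the extensions. All proofs are in Appendix A.

**Related literature.** The closest paper is Bunting (2022). From it I take the framework, the step-function limit, and the use of analytic continuation, which builds on Stinchcombe and White (1998). Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify more general dynamic mixtures under high-level rank or injectivity conditions, and Williams (2020) uses a special regressor. Bunting's Remark 3 describes primitive conditions with type-dependent transitions as a difficulty. Section 3.2 supplies such conditions. Fixed-effects methods (Aguirregabiria, Gu and Luo, 2021; Dano, Honoré and Weidner, 2026) target common parameters rather than the distribution of slopes.

For cross-sections with limited covariate support, see Fox, Kim, Ryan and Bajari (2012), Allen and Rehbeck (2020), Gaillac and Gautier (2021), and Kim (2014), who also discusses a dynamic model. That literature takes the coefficients to be independent of the covariates. The sign restriction used here is familiar from Ichimura and Thompson (1998) and Gautier and Kitamura (2013).

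**Notation:** $|\cdot|$ is the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, and $z^\top w=\sum_i z_iw_i$ involves no conjugation. $\mathrm{Supp}$ denotes support and $\Lambda(u)=e^u/(1+e^u)$. Distributions conditional on $X_1=x_1$ are regarded as equal if they agree for almost every $x_1$.

## 2 Model and identification

### 2.1 Model setup

In each period $t=1,2,\ldots$, an agent sees a state $X_t$ in a compact set $\mathcal S\subset\mathbb R^k$ and shocks $\epsilon_t$, and chooses $A_t\in A=\{0,\ldots,J\}$. She knows her permanent type $\beta\in\mathbb R^d$ and maximizes expected payoffs discounted by $\rho\in[0,1)$. The econometrician observes the distribution of $(X_t,A_t)_{t=1}^T$.

**Assumption R1.**
(i) Action $a$ pays $\alpha_a+X_t^\top M_a\beta+\epsilon_{t,a}$, where the $k\times d$ matrices $M_a$ are known, $\alpha_0=0$ and $M_0=0$.
(ii) The map $b\mapsto(M_1b,\ldots,M_Jb)$ is injective.
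(iii) The $\epsilon_{t,a}$ are i.i.d. centered type I extreme value, and $\epsilon_t$ is independent of $\beta$, $X_t$ and the past.
(iv) Given $\beta$ and the history through period $t$, $X_{t+1}$ has distribution $F_x(\cdot\mid X_t,A_t)$.
(v) $\mathrm{Supp}(\beta)$ is bounded.

The distribution $F_{\beta|X_1}$ may be discrete, continuous or singular. A common slope is therefore just a degenerate coordinate of $\beta$, and one need not know which coordinates are degenerate.

Let $m$ be the smallest number of inside actions whose slope vectors $M_ab$ determine $b$. Label these actions $1,\ldots,m$.

*Example 1 (Three designs).*
(a) In binary choice with $M_1=I$, all $k$ slopes are random and $m=1$.
(b) If $x=(x^1,\ldots,x^J)$ and $x^\top M_ab=(x^a)^\top b$, then $m=1$ for every $J$.
(c) In the *unrestricted design*, $b=(b_1,\ldots,b_J)\in\mathbb R^{kJ}$ and $M_ab=b_a$, so $m=J$.

As in Rust (1987), the integrated value function is the unique bounded solution of
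$$
v(x;b)=\log\sum_{a\in A}\exp\Big(\alpha_a+x^\top M_ab+\rho\int v(x';b)\,F_x(dx'\mid x,a)\Big).\tag{1}
$$
The conditional choice probability (CCP) is
$$
P(a,x,b)=\frac{\exp\big(x^\top M_ab+g_a(x,b)\big)}{\sum_{c\in A}\exp\big(x^\top M_cb+g_c(x,b)\big)},\tag{2}
$$
where $g_a(x,b)=\alpha_a+\rho\int v(x';b)\,[F_x(dx'\mid x,a)-F_x(dx'\mid x,0)]$.

**Assumption R2.** For $x\in\mathcal S$, $F_x(dx'\mid x,a)=f_a(x',x)\lambda(dx')$, where $\lambda$ is a $\sigma$-finite measure on $\mathcal S$. For some open $N\subset\mathbb C^k$ containing $\mathbb R^k$, each $f_a$ extends to $\mathcal S\times N$ so that:
(i) it is measurable in $x'$, holomorphic in $x$, and real for real $x$;
(ii) $\int|f_a(x',x)|\lambda(dx')$ is locally bounded on $N$ and bounded on $\mathbb R^k$.

This is the analyticity condition of Bunting (2022, Assumption I2(v)) with two changes. The bound is placed on total variation rather than on the density, and uniformity in $x'$ is made explicit. His proof also needs such uniformity, since it integrates a power series in $x$ term by term over $x'$. Comparisons in this paper read his assumption in that way. A normal distribution with mean affine in $x$ and fixed variance, truncated to a box, satisfies R2.

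### 2.2 Injectivity

Call a compact set $K\subset\mathbb R^d$ *one-sided* if there is $\bar x\in\mathbb R^k$ such that
$$
\bar x^\top M_ab<0\qquad\text{for all }b\in K\text{ and }a=1,\ldots,J.\tag{3}
$$
The vector $\bar x$ need not be a possible state. In Example 1(a) and (b) it is enough that one coefficient, such as that on price, have the same strict sign throughout $K$.

**Theorem 1 (Injectivity).** Assume R1 and R2. Let $\mu$ be a finite signed measure on a one-sided set $K$, and let $\mathcal X\subset\mathcal S$ be a non-empty open subset of $\mathbb R^k$. If
$$
\int\prod_{j=1}^mP(j,x_j,b)\,d\mu(b)=0\qquad\text{for almost every }(x_1,\ldots,x_m)\in\mathcal X^m,
$$
then $\mu=0$.

For $m=1$ this is injectivity of the usual one-period CCP operator. For binary choice it extends Theorem 1 of Bunting (2022) from one random slope to any number, with no common slope and no absolute continuity.

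**Overview of proof of Theorem 1.** Say that $g:\mathbb R^n\times K\to\mathbb R$ is *tame* if, for some open $V\subset\mathbb C^d$ containing $K$, it extends holomorphically to a neighborhood of $\mathbb R^n\times V$ and the extension is bounded on $\mathbb R^n\times V$. The Bellman equation and R2 imply that each $g_a$ extends to a tame function (Lemma A.2). The hypothesis of the theorem therefore extends to all states in $\mathbb R^k$.

Far out in directions near $\bar x$, the denominator of (2) is close to one. The product of CCPs is then $\exp(\xi^\top b)$, with $\xi=\sum_jM_j^\top x_j$, times a factor that is holomorphic in $b$ and bounded above and below. The following lemma completes the proof.

**Lemma 2.1 (Perturbed Laplace transforms).** Let $\mu$ be a finite signed measure on a compact set $K\subset\mathbb R^d$. Let $V\subset\mathbb C^d$ be an open set containing $K$, let $C\subset\mathbb R^d$ be a non-empty open cone, and let $0<c_0\le c_1$. Suppose that for every $\xi\in C$ of sufficiently large norm there is a holomorphic function $h_\xi$ on $V$ with $c_0\le|h_\xi|\le c_1$ and
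$$
\int e^{\xi^\top b}h_\xi(b)\,d\mu(b)=0.
$$
Then $\mu=0$.

Nothing is assumed about how $h_\xi$ varies with $\xi$. This matters because continuation values need not converge at infinity. Laplace's method does not apply, since $\mu$ may change sign infinitely often near the edge of its support. The proof instead selects values of $\xi$ at which $e^{\xi^\top b}d\mu(b)$ acts on holomorphic functions almost as a point mass does. The role of the non-vanishing analytic weight resembles its role in the support theorems of Boman and Quinto (1987).

### 2.3 Identification

Identification requires some continuous variation in the state. I use a weak and a strong version of this condition.

**Assumption R3.** For almost every $x_1$ there is $a_1\in A$ such that the support of $F_x(\cdot\mid x_1,a_1)$ has non-empty interior.

**Assumption R3′.** For every $(x,a)\in\mathcal S\times A$, the support of $F_x(\cdot\mid x,a)$ has non-empty interior.

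These supports may be arbitrarily small and need not overlap. The next two assumptions are the sign restriction and Bunting's specification.

**Assumption R4.** $\mathrm{Supp}(\beta)$ is one-sided.

**Assumption H.** The design is unrestricted, $x=(z,w)\in\mathbb R\times\mathbb R^J$, and action $a\ge1$ has slope vector $(\theta_a,\gamma_a)$. The matrix $\Gamma=(\gamma_1\cdots\gamma_J)$ is non-random and non-singular.

Assumption H implies R4: take $\bar x=(0,w)$ with $\Gamma^\top w=(-1,\ldots,-1)^\top$.

**Theorem 2 (Identification).** Assume R1 and R2, with $(\alpha,\rho,F_x)$ known.

(a) Assume R4 and R3′, or R4 and R3 if $m=1$. If $T\ge m+1$, then $F_{\beta|X_1}$ is point identified among all conditional distributions with bounded support.

(b) Assume H and R3. If $T\ge2$, then $(\Gamma,F_{\theta|X_1})$ is point identified within the class satisfying H.

Part (b), with $\alpha=0$, gives the conclusion of Bunting (2022, Theorem 2) from two periods rather than four. It drops his density assumption and all his support conditions on $X_3$ and $X_4$. Part (a) removes the common slopes altogether. In part (a) only the true distribution has to satisfy R4, and $\bar x$ need not be known.

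**Remark 1 (The transition).** Like Bunting, I treat $F_x$ as known because transitions are observed. By analyticity, the distribution of $(X_1,A_1,X_2)$ determines it on all of $\mathcal S$ if $\mathrm{Supp}(X_1)$ has non-empty interior. Otherwise, under R3, one further observation of the state determines it. Theorems 3 and 4 need no such proviso.

One period places only $J+1$ linear restrictions on $F_{\beta|X_1}(\cdot\mid x_1)$, too few to determine the weights of even $J+2$ given types. So $T=2$ is minimal. The next result gives two further limits.

**Proposition 1 (Sharpness).**

(a) Let $k\ge J\ge1$. There is a model with the unrestricted design, satisfying R1, R2, R3′ and R4, in which $T=J$ periods do not identify $F_{\beta|X_1}$.

(b) Let $\rho\in(0,1)$. There is a binary choice model satisfying R1, R3′ and H whose transition density and mass functions have bounded $C^\infty$ extensions in $x$ to $\mathbb R^2$, and in which no finite $T$ identifies the distribution of $\theta$. This holds even if all other parameters are known and $\theta$ is independent of $X_1$ with a bounded density.

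## 3 Extensions

This section relaxes three features of Theorem 2: the known intercepts and discount factor, the common transition, and the sign restriction.

### 3.1 Random intercepts and discount factors

Under Assumption H, the slopes can be recovered without solving the agent's problem. Define
$$
\bar Q_a(x\mid x_1)=\sum_{a_1\in A}\Pr(A_1=a_1\mid X_1=x_1)\Pr(A_2=a\mid X_2=x,A_1=a_1,X_1=x_1),
$$
where each term is replaced by its analytic continuation in $x$ to $\mathbb R^k$.

**Theorem 3 (Identification with nuisance heterogeneity).** Assume R1, R2, R3′ and H, but let the permanent type be $(\theta,\alpha,\rho)$. Its support is a compact subset of $\mathbb R^J\times\mathbb R^J\times[0,1)$, and its joint distribution with $X_1$ is otherwise arbitrary and unknown. If $T\ge2$, then $(\Gamma,F_{\theta|X_1})$ is point identified. For almost every $x_1$, every $w\in\mathbb R^J$ and almost every $l\in\mathbb R^J$,
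$$
\gamma_a^\top w=\lim_{t\to\infty}\frac1t\log\frac{\bar Q_a(0,tw\mid x_1)}{\bar Q_0(0,tw\mid x_1)},\qquad
F_{\theta|X_1}(l\mid x_1)=\lim_{t\to\infty}\bar Q_0\big(t,-t(\Gamma^\top)^{-1}l\mid x_1\big).
$$

The theorem makes no claim about the distribution of $(\alpha,\rho)$.

### 3.2 Unknown discount factor and type-dependent transitions

I now return to fully random slopes, with common but unknown $(\alpha,\rho)$. The next assumption also lets the transition depend on the type, in a way that is not specified parametrically. Let $\mathcal S^\circ$ be the interior of $\mathcal S$.

**Assumption R2′.** $X_1\in\mathcal S^\circ$ almost surely. For $b$ in a compact neighborhood $K$ of $\mathrm{Supp}(\beta)$, the transition of type $b$ has Lebesgue density
$$
f(x'\mid x,a,b)=f_a(x',x)\exp\kappa_a(x',x,b),\qquad x'\in\mathcal S^\circ .
$$
Each $f_a$ satisfies R2(i)–(ii), with $\lambda$ Lebesgue measure on $\mathcal S^\circ$, and is positive and continuous on $\mathcal S^\circ\times\mathcal S^\circ$. Each $\kappa_a$ is tame on $\mathbb R^{2k}\times K$.

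Under R2′, the agent's own transition replaces $F_x$ in R1(iv), (1) and (2). For an example, multiply the truncated normal density above by $\exp(b^\top r_a(x',x))$ and renormalize, where $r_a$ is any vector of trigonometric polynomials. For real $x$ and $b$ in a small complex neighborhood of $K$, the normalizing constant is bounded and has real part bounded away from zero, so $\kappa_a$ is tame.

**Theorem 4 (Identification with unknown dynamics).** Consider the class of models satisfying R1 and R4, with $\alpha$, $\rho$ and the transition unknown. Suppose that either

(a) R2 and R3′ hold and $T\ge3m+1$, or

(b) R2′ holds and $T\ge3m+3$.

Then $F_{\beta|X_1}$ is point identified, as is $P(\cdot,\cdot,b)$ for every $b\in\mathrm{Supp}(\beta)$. In case (b), $f(x'\mid x,a,b)$ is also identified for these $b$ and all $x,x'\in\mathcal S^\circ$.

For binary choice, part (a) uses the same four periods as Bunting's theorem, with all slopes random and the discount factor unknown. Whether the recovered CCPs also determine $\rho$ is the separate question studied by Magnac and Thesmar (2002) and Abbring and Daljord (2020).

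Part (b) is possible because Lemma 2.1 absorbs the type-dependent transition into the perturbation $h_\xi$. The rest is a three-measurement argument in the tradition of Hu and Schennach (2008), in a Hilbert space form related to Vandermeulen and Scott (2019). The measurements are excursions from the initial state, a device that goes back at least to Diaconis and Freedman (1980).

### 3.3 Removing the sign restriction

Assumption R4 cannot simply be deleted from Theorem 2(a). Take binary choice with $\alpha=0$, $X_1=0$ and a transition that does not depend on the action. Then all distributions symmetric about zero generate the same two-period data. Further periods resolve this problem.

**Assumption R4′.** For each $b\in\mathrm{Supp}(\beta)$, the vectors $M_0b,\ldots,M_Jb$ are distinct.

**Corollary 1.** In the class of models satisfying R1, R2, R3′ and R4′, with $(\alpha,\rho,F_x)$ known, $F_{\beta|X_1}$ is point identified if $T\ge k+J+1$. If $J=1$, then $T\ge4$ suffices for every $k$.

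For binary choice, R4′ says only that $0\notin\mathrm{Supp}(\beta)$.

## 4 Conclusion

In a stationary logit DDC model with an analytic transition, common slopes are not needed to identify continuous heterogeneity, and two periods suffice in the leading specifications. The same injectivity argument accommodates unknown type-dependent transitions in a longer panel. The results rely on analytic continuation and do not give rates of estimation. They also leave open the joint distribution of slopes, intercepts and discount factors under general analytic transitions.

## A Proofs

Throughout, $P(a,x,b)$ is defined for all $x\in\mathbb R^k$ by (2) and the tame extension of $g_a$ in Lemma A.2. Sums of tame functions are tame, and fixing some real arguments preserves tameness. I also use the following fact.

$(\ast)$ Take a finite product of CCPs and exponentials of tame functions. Its integral against a finite signed measure on $K$ is real analytic in the state arguments on the whole Euclidean space.

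Indeed, the denominator of (2) is positive on $\mathbb R^k\times K$, so the product is holomorphic near $\mathbb R^n\times K$. Since $K$ is compact, each real point has a complex neighborhood on which the product is holomorphic and bounded uniformly over $b\in K$. The integral is holomorphic there.

### A.1 Proof of results in Section 2

#### A.1.1 Proof of Theorem 1

By Lemma A.2, Theorem 1 is the case $\kappa=0$ of the next lemma. The lemma does not require $m$ to be minimal.

**Lemma A.1 (Weighted injectivity).** Let $K$ be one-sided, and let $P$ have the form (2) with $M_0=0$, $g_0=0$ and each $g_a$ tame. Suppose $b\mapsto(M_1b,\ldots,M_mb)$ is injective. Let $\kappa$ be tame on $\mathbb R^{km}\times K$ and let $\mu$ be a finite signed measure on $K$. If
$$
\int e^{\kappa(\mathbf x,b)}\prod_{j=1}^mP(j,x_j,b)\,d\mu(b)=0\tag{4}
$$
for almost every $\mathbf x=(x_1,\ldots,x_m)$ in a non-empty open set, then $\mu=0$.

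*Proof.* By $(\ast)$, (4) holds on all of $\mathbb R^{km}$. By (3) and compactness, there are $c>0$, an open ball $B$ around $\bar x$, and a complex neighborhood $V$ of $K$ such that $\operatorname{Re}(x^\top M_ab)\le-c$ on $B\times V$ for all $a\ge1$. Take $V$ small enough that $\kappa$ and the $g_a$ are holomorphic in $b\in V$ and uniformly bounded over real states.

The linear map $\mathbf x\mapsto\sum_jM_j^\top x_j$ is onto $\mathbb R^d$, because its transpose is injective. It therefore maps $B^m$ onto a bounded open set $W$. Let $C=\bigcup_{t>0}tW$. For $\xi\in C$, choose $t>0$ and $\mathbf x\in B^m$ with $\xi=t\sum_jM_j^\top x_j$. Since $W$ is bounded, $t\to\infty$ as $|\xi|\to\infty$.

At $t\mathbf x$, the integrand in (4) is $e^{\xi^\top b}h_\xi(b)$, where
$$
h_\xi(b)=e^{\kappa(t\mathbf x,b)}\prod_{j=1}^m\frac{e^{g_j(tx_j,b)}}{1+\sum_{a\ge1}\exp\big(tx_j^\top M_ab+g_a(tx_j,b)\big)}.
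$$
For large $t$, each denominator is within $1/2$ of one throughout $V$. So $h_\xi$ is holomorphic on $V$, with modulus between two positive constants that do not depend on $\xi$. Lemma 2.1 gives $\mu=0$. ∎

#### A.1.2 Proof of Theorem 2

Let $F$ and $\tilde F$ be observationally equivalent conditional distributions of the type. Fix $x_1$ outside the null set of Lemma A.3, and let $a_1$ be as in R3. Put
$$
d\nu=P(a_1,x_1,b)\,dF(b\mid x_1),\qquad d\tilde\nu=P(a_1,x_1,b)\,d\tilde F(b\mid x_1).
$$
Since $P$ is known and positive, it suffices to show $\nu=\tilde\nu$. Let $G$ bound all $|g_a|$ over real states and over both supports.

*Part (a).* Choose $\bar x$ and $c>0$ with $\bar x^\top M_ab\le-c$ on $\mathrm{Supp}(\nu)$ for all $a\ge1$. By Lemma A.3,
$$
\int\big(1-P(0,t\bar x,b)\big)\,d\tilde\nu=\int\big(1-P(0,t\bar x,b)\big)\,d\nu\le Je^{G-ct}.
$$
Suppose $\bar x^\top M_a\tilde b\ge0$ for some $a\ge1$ and $\tilde b\in\mathrm{Supp}(\tilde\nu)$. Then $O=\{b:\bar x^\top M_ab>-c/2\}$ has positive $\tilde\nu$-measure, and the left side is at least $\tilde\nu(O)\Lambda(-G-ct/2)$. This is impossible for large $t$.

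Hence the union of the two supports is one-sided. By Lemma A.3, $\nu-\tilde\nu$ satisfies (4) with $\kappa=0$, so $\nu=\tilde\nu$.

*Part (b).* By Lemma A.3, the functions $Q_a(x)=\int P(a,x,b)\,d\nu$ on $\mathbb R^k$ are the same for $\nu$ and $\tilde\nu$. At $x=(0,tw)$, the log odds of action $a$ against action $0$ are within $G$ of $t\gamma_a^\top w$ for every type. Since $\nu$ is positive, the same is true of $\log(Q_a/Q_0)$. Thus
$$
\gamma_a^\top w=\lim_{t\to\infty}t^{-1}\log\big(Q_a(0,tw)/Q_0(0,tw)\big),\tag{5}
$$
which determines $\Gamma$.

The remaining step is the step-function limit of Bunting (2022). At $x=(t,-t(\Gamma^\top)^{-1}l)$, the log odds are within $G$ of $t(\theta_a-l_a)$. If no $l_a$ is an atom of the marginal of $\theta_a$, dominated convergence gives
$$
\nu\{\theta_a\le l_a\text{ for all }a\}=\lim_{t\to\infty}Q_0\big(t,-t(\Gamma^\top)^{-1}l\big).\tag{6}
$$
This holds for almost every $l$, so it determines $\nu$. ∎

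#### A.1.3 Proof of Lemma 2.1

Suppose $\mu\ne0$. Scale it to have total variation one, and replace $K$ by its support.

*Step 0: localization.* The convex function $\xi\mapsto\max_{b\in K}\xi^\top b$ is differentiable almost everywhere, and the maximizer is unique wherever it is differentiable. Choose a unit vector $\omega\in C$ with a unique maximizer. Translating $b$ multiplies each integral by a non-zero number, so we may assume
$$
0\in K,\qquad\omega^\top b<0\quad\text{for }b\in K\setminus\{0\}.
$$
Choose constants in the following order.

1. Take $r>0$ such that the closed polydisc of radius $r$ about $0$ lies in $V$.
2. Take $\delta\in(0,r/(8e))$ such that $c_1[(1-8e\delta/r)^{-d}-1]\le c_0/2$.
3. Take $\ell>0$ such that $\omega^\top b\le-\ell$ for all $b\in K$ with $|b|\ge\delta$.
4. With $D=\max_K|b|$, take $\varepsilon\in(0,1/4)$ such that $\varepsilon(2D+\delta)<\ell$ and $C$ contains the closed ball of radius $2\varepsilon$ about $\omega$.

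For $t>0$ write $R=\varepsilon t$, and define entire functions on $\mathbb C^d$ by
$$
L(z)=\int_{|b|<\delta}e^{z^\top b}\,d\mu(b),\qquad G_t(z)=L(t\omega+z)\exp(-\delta z^\top z/R).
$$
Since $\omega^\top b\le0$ on $K$, for $u,y\in\mathbb R^d$ we have
$$
|L(t\omega+u+iy)|\le e^{\delta|u|},\qquad|G_t(u+iy)|\le\exp\Big(\delta|u|-\frac{\delta|u|^2}{R}+\frac{\delta|y|^2}{R}\Big).\tag{7}
$$
In particular, $s_t=\max_{u\in\mathbb R^d}|G_t(u)|$ is attained.

*Step 1: $s_t\ge e^{-\delta R}$ for arbitrarily large $t$.* Suppose not. Then, for each fixed $u\in\mathbb R^d$, $|L(t\omega+u)|\le2e^{-\delta\varepsilon t}$ for all large $t$. Choose $\eta\in(0,\delta\varepsilon)$ with $|\mu|\{\omega^\top b=-\eta\}=0$. Expanding the outer exponential, as in Phragmén's classical inversion formula, gives
$$
\int_{|b|<\delta}\Big[1-\exp\big(-e^{t(\omega^\top b+\eta)}\big)\Big]e^{u^\top b}\,d\mu(b)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{jt\eta}L(jt\omega+u).
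$$
For large $t$, the right side has modulus at most $2\sum_{j\ge1}e^{-jt(\delta\varepsilon-\eta)}/j!$, which tends to zero. The left side tends to $\int_Oe^{u^\top b}d\mu$, where $O=\{|b|<\delta,\ \omega^\top b>-\eta\}$.

So the restriction of $\mu$ to the bounded set $O$ has zero Laplace transform, and it vanishes. But $O$ is a neighborhood of $0$, which is in the support of $\mu$. This contradiction proves the claim.

*Step 2: a point at which $L$ dominates its derivatives.* Fix $t$ as in Step 1, and let $u^*$ attain $s_t$. By (7), $|u^*|-|u^*|^2/R\ge-R$, so $|u^*|\le2R$. Put $\xi=t\omega+u^*$. Then $\xi\in C$, $|\xi|\ge t/2$, and
$$
|L(\xi)|=s_te^{\delta|u^*|^2/R}\ge e^{-\delta R}.\tag{8}
$$

For $|y|\le R$, (7) gives $|G_t(u+iy)|\le e^{2\delta R}\le s_te^{3\delta R}$. For $y\neq0$, apply Hadamard's three-lines theorem to $\zeta\mapsto G_t(u+\zeta y/|y|)$ on the strip $0\le\operatorname{Im}\zeta\le R$. This function is bounded by $s_t$ on the real line and by $s_te^{3\delta R}$ on the strip. Hence
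$$
|G_t(u+iy)|\le s_te^{3\delta|y|}\qquad\text{for }|y|\le R.
$$
For complex $z$ with $|z|\le R$, it follows that
$$
|L(\xi+z)|\le s_te^{3\delta|z|}\exp\Big(\frac{\delta(|u^*|+|z|)^2}{R}\Big)\le|L(\xi)|\,e^{8\delta|z|}.
$$
For $|z|>R$, (7) and (8) give $|L(\xi+z)|\le e^{\delta(2R+|z|)}\le|L(\xi)|e^{4\delta|z|}$. So $|L(\xi+z)|\le|L(\xi)|e^{8\delta|z|}$ on all of $\mathbb C^d$.

Let $n$ be a multi-index, with $|n|_1=\sum_in_i$. Apply Cauchy's inequality with radius $n_i/(8\delta)$ in each coordinate for which $n_i>0$, holding the other coordinates at zero. On this torus $|z|\le|n|_1/(8\delta)$. Since $n_i!\le n_i^{n_i}$,
$$
\Big|\int_{|b|<\delta}b^ne^{\xi^\top b}\,d\mu(b)\Big|=|\partial^nL(\xi)|\le(8e\delta)^{|n|_1}|L(\xi)|.\tag{9}
$$

*Step 3: the perturbation cannot cancel $L(\xi)$.* Take $t$ large enough that $h_\xi$ exists, and write $h_\xi(b)=\sum_np_nb^n$. We have $|p_0|\ge c_0$ and $|p_n|\le c_1r^{-|n|_1}$, and the series converges uniformly on $|b|<\delta$. By (9), the choice of $\delta$, and (8),
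$$
\Big|\int_{|b|<\delta}e^{\xi^\top b}h_\xi\,d\mu\Big|\ge|L(\xi)|\Big(c_0-c_1\sum_{n\ne0}(8e\delta/r)^{|n|_1}\Big)\ge\frac{c_0}{2}e^{-\delta\varepsilon t}.
$$
The integral over $|b|\ge\delta$ has modulus at most $c_1e^{-(\ell-2\varepsilon D)t}$. Since $\ell-2\varepsilon D>\delta\varepsilon$, the full integral is non-zero when $t$ is large enough. This contradicts the hypothesis. ∎

#### A.1.4 Proof of Proposition 1

*Part (a).* The obstruction is related to the one Masten (2018) finds for linear systems with common regressors. Let the states be i.i.d. uniform on the unit ball regardless of actions, and let $\alpha=0$. Then $g_a=0$.

Write $b_0=0$, and let $\partial_{ia}$ be differentiation with respect to the $i$th coordinate of $b_a$. Given $x_1$, define constant-coefficient differential operators
$$
\mathcal D_c=\det\big(\partial_{ia}-x_{1,i}1\{a=c\}\big)_{1\le i,a\le J},\qquad\mathcal D=\prod_{c\in A}\mathcal D_c .
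$$
Let $H(b)=\prod_{t=2}^JP(a_t,x_t,b)$. This is a smooth function of the indices $y_{ta}=x_t^\top b_a$, and on such functions $\partial_{ia}$ acts as $\sum_{t=2}^Jx_{t,i}\,\partial/\partial y_{ta}$. The resulting matrix of commuting operators is the product of a $J\times(J-1)$ matrix and a $(J-1)\times J$ matrix, so $\mathcal D_0H=0$. Consequently
$$
\mathcal D_c\big(e^{x_1^\top b_c}H\big)=e^{x_1^\top b_c}\mathcal D_0H=0,
$$
and $\mathcal D$ annihilates $e^{x_1^\top b_c}H$ for every $c$.

Take a one-sided box in $\mathbb R^{kJ}$ and a smooth $\chi\ne0$ supported in its interior. Set $q=\big(\sum_ce^{x_1^\top b_c}\big)\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. The Fourier transform of $\mathcal D^*\chi$ is a non-zero polynomial times that of $\chi$, so $q\ne0$. Integration by parts gives
$$
\int\prod_{t=1}^JP(a_t,x_t,b)\,q(b)\,db=\int\chi\,\mathcal D\big(e^{x_1^\top b_{a_1}}H\big)\,db=0 .
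$$
Summing over actions gives $\int q\,db=0$. Also, $q$ is bounded uniformly in $x_1$. Adding a small multiple of $q$ to the uniform density on the box therefore gives a different conditional density with the same $J$-period data.

*Part (b).* Let $O=[-\rho/16,\rho/16]^2$ and $\mathcal S=O\cup\{\pm e_1,\pm e_2\}$, where $e_1,e_2$ are the coordinate vectors. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $O$ and is supported in $(-\rho/8,\rho/8)^2$. Define
$$
F_x(\cdot\mid x,0)=\tfrac12\mathrm{Unif}(O)+\tfrac18\sum_{i=1}^2(\delta_{e_i}+\delta_{-e_i}),
$$
$$
F_x(\cdot\mid x,1)=F_x(\cdot\mid x,0)-\frac{\chi(x)}{\rho}\sum_{i=1}^2(x^\top e_i)(\delta_{e_i}-\delta_{-e_i}).
$$
Both are probability measures with support $\mathcal S$. Their density and mass functions are smooth and bounded in $x\in\mathbb R^2$.

Let $\alpha=0$ and $b=(\theta,1)$. At the states $\pm e_i$, both actions lead to one fixed distribution. By (1),
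$$
v(e_i;b)-v(-e_i;b)=\log(1+e^{b_i})-\log(1+e^{-b_i})=b_i .
$$
For $x\in O$ this gives $g_1(x,b)=-x^\top b$, so $P(1,x,b)=1/2$. At the other states, $P(1,\pm e_1,b)=\Lambda(\pm\theta)$ and $P(1,\pm e_2,b)=\Lambda(\pm1)$.

Every $T$-period likelihood is thus a polynomial of degree at most $T$ in $\Lambda(\theta)$. Choose a non-zero bounded function on $[0,1]$ orthogonal to $1,\Lambda,\ldots,\Lambda^T$. Adding a small multiple of it to the uniform density of $\theta$ leaves the data unchanged. ∎

#### A.1.5 Supporting lemmas

The first lemma is a holomorphic version of the smoothness results of Norets (2010).

**Lemma A.2 (Continuation values are tame).** Assume R1. Let $K$ be a compact set of values of $\tau=(b,\alpha,\rho)\in\mathbb R^d\times\mathbb R^J\times[0,1)$. Assume either R2, or R2′ with $b\in\mathrm{Supp}(\beta)$ throughout $K$. Then each $g_a(x,\tau)$ extends to a tame function on $\mathbb R^k\times K$.

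*Proof.* Set $\kappa_a=0$ under R2. Let $\mathbb B$ be the Banach algebra of bounded complex Borel functions on $\mathcal S$. Let $F_{a,b}$ be the operator on $\mathbb B$ with kernel $f_ae^{\kappa_a}$. It is holomorphic in $b$ in operator norm, by Cauchy's estimates for $e^{\kappa_a}$.

Write (1) as $v=\mathcal T(\tau,v)$. For real $\tau$ near $K$ we have $|\rho|<1$, so $\mathcal T(\tau,\cdot)$ is a contraction on real functions, with fixed point $v_\tau$. Fix such a $\tau_0$. At $(\tau_0,v_{\tau_0})$, the sum inside the logarithm is bounded below by a positive constant, so $\mathcal T$ is holomorphic near that point. Its derivative in $v$ there is $\rho\sum_aP(a,\cdot,b)F_{a,b}$, which has norm at most $|\rho|$.

For complex $\tau$ near $\tau_0$, $\mathcal T(\tau,\cdot)$ is therefore a uniform contraction of a small ball in $\mathbb B$ about $v_{\tau_0}$. Its iterates from $v_{\tau_0}$ are holomorphic in $\tau$, real for real $\tau$, and uniformly convergent. So $\tau\mapsto v_\tau$ extends holomorphically to a complex ball about $\tau_0$. Extensions on overlapping balls agree, because they agree at real points. After shrinking, we obtain a complex neighborhood $V$ of $K$ on which $v_\tau$ is holomorphic and bounded. We may take its closure to be compact and contained in the parameter neighborhood from the tameness of the $\kappa_a$.

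Now define
$$
g_a(x,\tau)=\alpha_a+\rho\int v_\tau(x')\big[f_a(x',x)e^{\kappa_a(x',x,b)}-f_0(x',x)e^{\kappa_0(x',x,b)}\big]\lambda(dx').
$$
By compactness of $\mathcal S\times\overline V$, each real $x$ has a complex neighborhood on which the $\kappa_a$ are holomorphic and bounded uniformly over $\mathcal S\times V$. There the integrand is holomorphic in $(x,\tau)$, with locally bounded $L^1(\lambda)$ norm. The integral is holomorphic by the theorems of Fubini, Morera and Hartogs. It is real on $\mathbb R^k\times K$, and it is bounded on $\mathbb R^k\times V$ by R2(ii). ∎

**Lemma A.3 (Identified moments).** Suppose two models satisfying R1, R2 and R3′ generate the same $T$-period data. Then, for almost every $x_1$, they give the same value to
$$
Q=\int\prod_{t=1}^sP(a_t,x_t,b)\,dF_{\beta|X_1}(b\mid x_1)
$$
for all $s\le T$, all actions, and all $x_2,\ldots,x_s\in\mathbb R^k$. Under R3 in place of R3′, this holds for $s=2$ and the action $a_1$ of R3. Both statements remain true if $(\alpha,\rho)$ is part of the type.

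*Proof.* For fixed actions, the observed distribution has density $Q>0$ with respect to
$$
\Pi=F_{X_1}(dx_1)\prod_{t<s}F_x(dx_{t+1}\mid x_t,a_t).
$$
The kernels in $\Pi$ are conditional distributions of the data. Since $Q>0$, induction on $s$ shows that the two models have the same $\Pi$. Hence, for almost every $x_1$, the difference of their $Q$ functions vanishes along almost every path $(x_2,\ldots,x_s)$. This difference is real analytic by $(\ast)$.

For almost every $(x_2,\ldots,x_{s-1})$, continuity makes the difference vanish on the support of $F_x(\cdot\mid x_{s-1},a_{s-1})$. That support has non-empty interior, so the difference vanishes for all $x_s\in\mathbb R^k$. Fix any $x_s$ and repeat the argument for $x_{s-1},\ldots,x_2$ in turn. ∎

### A.2 Proof of results in Section 3

#### A.2.1 Proof of Theorem 3

Let $\tau=(\theta,\alpha,\rho)$. The term of $\bar Q_a$ indexed by $a_1$ is $\int P(a_1,x_1,\tau)P(a,x,\tau)\,dF(\tau\mid x_1)$. It is identified on $\mathbb R^k$ by Lemma A.3. Summing over $a_1$ gives
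$$
\bar Q_a(x\mid x_1)=\int P(a,x,\tau)\,dF(\tau\mid x_1).
$$
The derivation of (5) and (6) used only positivity of the measure and a uniform bound on the $g_a$. Lemma A.2 provides that bound over the support of $\tau$. Both formulas therefore hold with $\nu=F(\cdot\mid x_1)$. ∎

#### A.2.2 Proof of Theorem 4

Take two observationally equivalent models, and mark the second by tildes. Fix $x_1$ outside a null set, and write $F$ and $\tilde F$ for the two type distributions given $x_1$.

*Step 1: three blocks.* In each model I construct bounded continuous functions of the type, $\phi_y$ for $y\in Y$ and $\psi_z$ for $z\in Z\supset Y$, with two properties.

- **(P1)** Each of $\{\phi_y:y\in Y\}$ and $\{\psi_y:y\in Y\}$ has dense linear span in that model's $L^2$ space.
- **(P2)** The integrals of $\phi_y$, $\phi_y\phi_{y'}$, $\phi_y\psi_z$ and $\phi_y\phi_{y'}\psi_{y''}$ agree across the models, for all $y,y',y''\in Y$ and $z\in Z$.

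In case (a), let $Y=(\mathbb R^k)^m$ and $\phi_y=\psi_y=\prod_jP(j,y_j,\cdot)$. Let $Z$ also contain the pairs $(a,x)$, with $\psi_{(a,x)}=P(a,x,\cdot)$. If $h\in L^2(F)$ is orthogonal to every $\phi_y$, Lemma A.1 applied to $h\,dF$ gives $h=0$. This proves (P1). Lemma A.3, summed over $a_1$, gives (P2), because each product has at most $3m$ CCP factors.

In case (b), let $Z$ consist of the histories $z=(a_1,x_2,a_2,\ldots,x_s,a_s)$ with $1\le s\le m+2$ and states in $\mathcal S^\circ$. Let $Y$ consist of those with $s=m+1$. Put
$$
\psi_z(b)=P(a_1,x_1,b)\prod_{t=2}^sf(x_t\mid x_{t-1},a_{t-1},b)P(a_t,x_t,b),
$$
$$
\phi_y(b)=\psi_y(b)\,f(x_1\mid x_{m+1},a_{m+1},b).
$$
Thus $\phi_y$ is the likelihood of following $y$ and then returning to $x_1$.

Choose $a_{j+1}=j$ for $j=1,\ldots,m$. Up to a positive factor free of $b$, both $\psi_y$ and $\phi_y$ then equal $P(a_1,x_1,b)$ times an integrand of the form (4). Lemma A.1 applied to $hP(a_1,x_1,\cdot)\,dF$ gives (P1).

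The products $\phi_y\psi_z$ and $\phi_y\phi_{y'}\psi_{y''}$ are likelihoods of histories of at most $3m+3$ periods. So are $\phi_y$ and $\phi_y\phi_{y'}$, with the final action summed out. Given $X_1=x_1$, each model's density of the data is continuous in the later states on $\mathcal S^\circ$. The two densities agree almost everywhere, hence everywhere, including at histories that return to $x_1$. This proves (P2).

*Step 2: all moments agree.* By (P1) and the equality of the integrals of $\phi_y\phi_{y'}$, the map $\phi_y\mapsto\tilde\phi_y$ extends to a unitary operator $U:L^2(F)\to L^2(\tilde F)$. Taking inner products with the $\tilde\phi_y$ and using (P2) shows that $U1=1$ and $U\psi_z=\tilde\psi_z$. Taking inner products with the $\tilde\psi_{y''}$ then shows that $U(\phi_y\phi_{y'})=\tilde\phi_y\tilde\phi_{y'}$.

Multiplication by a bounded function is continuous on $L^2$. Hence $U(\phi_yh)=\tilde\phi_y\,Uh$ for every $h\in L^2(F)$. With $h=\psi_z$ this reads $U(\psi_z\phi_y)=\tilde\psi_z\,U\phi_y$. By density again,
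$$
U(\psi_zh)=\tilde\psi_z\,Uh\qquad\text{for all }h\in L^2(F).
$$
Starting from $U1=1$, we find that $U$ maps each finite product of the $\psi_z$ to the corresponding product of the $\tilde\psi_z$. Also, $U$ preserves integrals. The two families are bounded and have the same joint moments, so they have the same finite-dimensional distributions.

*Step 3: labeling the types.* Let $\Psi(b)\in\mathbb R^{\mathbb N}$ list $\psi_z(b)$ over a countable dense set of indices, and define $\tilde\Psi$ likewise. By Step 2, $\Psi$ under $F$ and $\tilde\Psi$ under $\tilde F$ have the same law. Both maps are continuous and both supports are compact, so $\Psi(\mathrm{Supp}\,F)=\tilde\Psi(\mathrm{Supp}\,\tilde F)$.

Suppose $\Psi(b)=\tilde\Psi(\tilde b)$. By continuity, $\psi_z(b)=\tilde\psi_z(\tilde b)$ for all $z$. In case (a) this says directly that the two types have the same CCPs. In case (b), conditioning within the two- and three-period likelihoods shows that they have the same CCPs and transition densities on $\mathcal S^\circ$. The CCPs then agree on $\mathbb R^k$ by analyticity. Since $g_a$ is bounded,
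$$
x^\top M_ab=\lim_{t\to\infty}\frac1t\log\frac{P(a,tx,b)}{P(0,tx,b)}=x^\top M_a\tilde b
$$
for all $x$ and $a$. By R1(ii), $b=\tilde b$.

The same argument shows that $\Psi$ is injective. So the two supports coincide, and on them $\Psi=\tilde\Psi$ is a homeomorphism onto its image. It follows that $F=\tilde F$ and that the type-specific functions agree on this support. The union of these supports over almost every $x_1$ is dense in $\mathrm{Supp}(\beta)$, and continuity in $b$ completes the proof. ∎

#### A.2.3 Proof of Corollary 1

Let $\mu$ be the difference of two observationally equivalent type distributions given $x_1$, and let $K$ be its support. Every $b\in K$ has distinct vectors $M_ab$. By Lemma A.3, summed over $a_1$, $\mu$ annihilates every product of at most $T-1$ CCPs at arbitrary states in $\mathbb R^k$.

*General $J$.* Suppose $b^*\in K$. There are an action $a^*$ and a non-empty open set of vectors $\omega$ for which $a^*$ uniquely maximizes $\omega^\top M_ab^*$. Choose a basis $\omega_1,\ldots,\omega_k$ from this set.

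Along a sequence $t\to\infty$, the bounded functions $\prod_iP(a^*,t\omega_i,\cdot)$ converge weakly in $L^2(|\mu|)$ to some $q$. Since the $g_a$ are bounded, $q=1$ near $b^*$, and $q=0$ outside the compact set
$$
K'=\{b\in K:\ \omega_i^\top(M_a-M_{a^*})b\le0\text{ for all }i,a\}.
$$
For $b\in K'$ and $a\ne a^*$, the vector $(M_a-M_{a^*})b$ is non-zero, so its inner product with $\sum_i\omega_i$ is strictly negative.

Relabel $a^*$ as action $0$, subtracting $M_{a^*}$ and $g_{a^*}$ in (2). Then $K'$ is one-sided. The measure $q\,d\mu$ annihilates all products of $J$ CCPs, because $k+J\le T-1$. Lemma A.1 with $m=J$ gives $q\,d\mu=0$, which contradicts $b^*\in K$. So $\mu=0$.

*Binary choice.* Let $s(b)=M_1b/|M_1b|$. Fix $x\in\mathbb R^k$, and let $\sigma$ be the image of $P(1,x,b)\,d\mu(b)$ under $s$. For Lebesgue-almost every $u$, the set $\{u^\top s(b)=0\}$ is $|\mu|$-null. Off this set, $2P(1,tu,b)-1\to\operatorname{sgn}(u^\top s(b))$ as $t\to\infty$. Since $T\ge4$, $\sigma$ therefore annihilates
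$$
1,\qquad\operatorname{sgn}(u^\top s),\qquad\operatorname{sgn}(u^\top s)\operatorname{sgn}(u'^\top s)
$$
for almost every $(u,u')$.

Average over independent $u\sim N(y,I)$ and $u'\sim N(y',I)$. This replaces the signs by $2\Phi(y^\top s)-1$ and $2\Phi(y'^\top s)-1$, where $\Phi$ is the standard normal distribution function. Every odd Taylor coefficient of $2\Phi-1$ is non-zero. Differentiating at $y=y'=0$ shows that $\sigma$ annihilates every monomial of odd degree and every product of two such monomials. It thus annihilates all polynomials, and $\sigma=0$.

Consequently $\int_{s(b)\in E}P(1,x,b)\,d\mu(b)=0$ for every $x$ and every closed spherical cap $E$. If $E$ is smaller than a hemisphere, $\{b\in K:s(b)\in E\}$ is one-sided, and $\mu$ vanishes on it by Lemma A.1. Finitely many such caps cover the sphere, so $\mu=0$. ∎
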